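# NECESSARY CONDITIONS ON THE STICKING SET FOR L² CONTROL OF THE WAVE EQUATION WITH BOUNDED FRICTION

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider unconstrained $L^2$ control, with quadratic cost, of the equation $y_{tt}-\Delta y+\beta(y_t)\ni u+f$, where $\beta$ is a bounded maximal monotone graph. In dimension $N\ge2$ we prove that, at every local minimizer, the multiplier in the adjoint equation is a locally integrable function, even when $\beta$ has jumps. On the sticking set it satisfies an explicit pointwise bound independent of the target. The constant is optimal in polyhedra and right cylinders. Both the integrability and the bound fail for $N=1$. The proof uses waves carried by a Besicovitch set.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^N$ be a bounded open set with boundary $\Gamma$, and let $Q=]0,T[\times\Omega$. The state equation and the cost are

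$$y_{tt}-\Delta y+\xi=u+f,\quad \xi\in\beta(y_t)\ \text{ a.e. }Q,\qquad y|_\Gamma=0,\quad y(0)=y_0,\quad y_t(0)=v_0,\tag{1.1}$$

$$J(u)=\int_Q\Big(\tfrac12(y-y_d)^2-g\,y_t+\tfrac\nu2u^2\Big),\qquad u\in L^2(Q).\tag{1.2}$$

Here $\nu>0$, $f,g,y_d\in L^2(Q)$, $y_0\in H_0^1(\Omega)$ and $v_0\in L^2(\Omega)$. The usual tracking problem has $g=0$. The graph $\beta(r)=[\beta^-(r),\beta^+(r)]$ is maximal monotone **with values in a bounded interval** $[-M,M]$. The main example is dry friction, $\beta=\operatorname{sign}$.

Let $u^*$ be a local minimizer of $J$ in $L^2(Q)$, with state $y^*$ and friction force $\xi^*$. Define the adjoint state $m$ and the multiplier $h\in\mathcal D'(Q)$ by

$$m=-\nu\int_t^Tu^*\,ds,\qquad h=m_{tt}-\Delta m+g-\int_t^T(y^*-y_d)\,ds.\tag{1.3}$$

For smooth $\beta$ the Lagrange rule reads $h=\beta'(y_t^*)m_t$. Up to sign and time reversal, $h$ is the multiplier of Tiba [15, Theorem 4.1]; see also [16]. In [15] the control acts through an operator with values in $H_0^1(\Omega)$. For locally Lipschitz $\beta$ satisfying a growth condition, it is shown there that $h\in L^1(Q)$, and the relation $h\in\partial\beta(y_t^*)m_t$ is proposed.

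On a vertical segment of $\beta$ the slope is infinite. One therefore expects $h$ to have singular parts, and to be unrestricted on the sticking set

$$\Sigma=\{(t,x)\in Q;\ \beta^-(y_t^*)<\xi^*<\beta^+(y_t^*)\}.$$

We ask whether optimality restricts $h$ there at all. For $N\ge2$ it does: $h$ is a function, and

$$\xi^*+\frac{\tau}{2\nu}\,h\in\beta(y_t^*)\qquad\text{a.e. }\Sigma.\tag{1.4}$$

The weight $\tau(t,x)\in\,]0,t]$ depends only on $\Omega$, and equals $t$ a.e. in polyhedra and right cylinders. In these domains the strict form of (1.4) is also sufficient for local optimality of the zero control at rest, when $h$ is bounded. For $N=1$, (1.4) is false and $h$ can be a Dirac mass in time.

For discontinuous graphs, regularization methods such as that of Barbu [2] give multipliers which are measures or distributions. The sharpest first order systems are the strong stationarity conditions, obtained for other variational inequalities by Mignot [14], De los Reyes–Meyer [8] and Brokate–Christof [4]. They impose sign conditions, but no bound on the size of the multiplier. Christof–Wachsmuth [5] showed, for the obstacle problem, that strongly stationary points can fail to be local minimizers. We know of no earlier condition of the type (1.4).

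Several of our tools are borrowed. Placing waves with random phases on a Besicovitch set is Fefferman's idea [10]. Lemma 2.1 is a weighted version of the construction in Keich [13], in the spirit of Falconer's sets with prescribed projections [9]. The wave trains are those of nonlinear geometric optics [12], and the penalization is the decoupling device of proximal calculus [6].

Section 2 contains two geometric lemmas, and Section 3 an approximating process. The necessary conditions are derived in Section 4. Section 5 treats their sharpness and the case $N=1$.

We write $\Box=\partial_t^2-\Delta$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ in space and time, $|\cdot|_p$ is the norm of $L^p(\Omega)$, and $|E|$ is Lebesgue measure. Solutions are taken in $C([0,T];H_0^1(\Omega))\cap C^1([0,T];L^2(\Omega))$. In this class (1.1) is uniquely solvable, by the theory of monotone operators [1]. If $\Box y\in L^2(Q)$, the energy $\mathcal E=\frac12(|y_t|_2^2+|\nabla y|_2^2)$ satisfies $\mathcal E'=\int_\Omega y_t\Box y$. Finally, $Z$ is the space of functions $z$ in this class with $\Box z\in L^2(Q)$ and zero initial data.

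## 2. PRELIMINARIES

We first construct moving intervals which are disjoint at prescribed times and overlap heavily at most other times.

**LEMMA 2.1.** *Let $F\subset[0,T]$ be compact and nonempty, let $0<\delta\le1$, and suppose that $H=\{t\in[0,T];\ \operatorname{dist}(t,F)\ge\delta\}$ is nonempty. For every $n\ge1$ there are affine functions $X_1,\dots,X_L$, with slopes in $[0,1[$ and $|X_j|<T$ on $[0,T]$, having the following property. For $w=\delta\exp(-T/\delta)/L$, the intervals $[X_j(t),X_j(t)+w[$ are disjoint when $t\in F$, and their union $K(t)$ satisfies*

$$\int_H|K(t)|\,dt\le\frac{4(T+1)}n.\tag{2.1}$$

**PROOF.** Let $t_1<\dots<t_q$ be a maximal $1/n$-separated subset of $H$, so that $q\le nT+1$. Take the $L=2^q$ functions

$$X(t)=\sum_{i=1}^q\epsilon_i\,2^{-i}\exp(-t_i/\delta)\,(t-t_i),\qquad\epsilon_i\in\{0,1\}.$$

Let $t\in F$ and $\lambda_i=\exp(-t_i/\delta)|t-t_i|$. Since $|t-t_i|\ge\delta$, we have

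$$|t-t_{i+1}|\le|t-t_i|\Big(1+\frac{t_{i+1}-t_i}\delta\Big),$$

and hence $\lambda_{i+1}\le\lambda_i$. If the digits of two functions first differ at place $i$, their values at $t$ differ by at least

$$2^{-i}\lambda_i-\sum_{j>i}2^{-j}\lambda_j\ge2^{-q}\lambda_i\ge w.$$

This proves disjointness.

Now let $|t-t_i|\le1/n$. When the first $i-1$ digits are fixed, $X(t)$ ranges over an interval of length at most $\sum_{j\ge i}2^{-j}|t-t_j|$. Therefore

$$|K(t)|\le\delta\,2^{i-1-q}+\frac1n+\sum_{j=1}^{q-i}2^{-1-j}(t_{i+j}-t_i).$$

Since $\sum_i(t_{i+j}-t_i)\le jT$, the right sides add up, over $i$, to at most $\delta+q/n+T\le2T+2$. The intervals $|t-t_i|\le1/n$ cover $H$, and (2.1) follows. ∎

A *ray* is a polygonal path of unit speed which lies in $\Omega$ except at finitely many interior vertices. Near each vertex $\Omega$ must coincide with a half-space, and the path is reflected there by the mirror law. Let $\ell(x)\ge\operatorname{dist}(x,\Gamma)$ be the supremum of the lengths of the rays ending at $x$, and put

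$$\tau(t,x)=\min\{t,\ell(x)\}.\tag{2.2}$$

We have $\tau=t$ a.e. in each of the following cases:

- $\Omega=]0,l[\times\Omega'$ is a right cylinder (use rays parallel to the axis);
- $\Omega$ is a polyhedron (almost every billiard trajectory is defined for all time [7, Ch. 6]);
- $\Omega$ is convex and $2T\le\operatorname{diam}\Omega$.

A *tube* is a set

$$\mathcal T=\{(t,x'+(t-s)\omega);\ s<t<s',\ x'\in G\}$$

with closure in $Q$, where $G$ is an open ball and $|\omega|=1$. We put $D=\partial_t+\omega\cdot\nabla$. Given $s_0<s$, the prolonged tube $\hat{\mathcal T}$ is defined by $s_0<t<s'$, and it may leave $Q$. Functions on $\hat{\mathcal T}$ are extended by zero.

**LEMMA 2.2.** *Let $(t^\circ,x^\circ)\in Q$ and $0<\tau_0<\tau(t^\circ,x^\circ)$. There are a tube $\mathcal T\ni(t^\circ,x^\circ)$, a time $s_0\in\,]0,s[$, a compact set $R\subset\,]s_0,s[$ with $s-s_0-|R|\ge\tau_0$, and a linear map $\mathcal F:L^2(\hat{\mathcal T})\to L^2(Q)$, such that:*

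*(a) At each time, $\mathcal F\varphi(t)$ is the restriction to $\Omega$ of a sum of at most two signed isometric copies of $\varphi(t)$. For $t\notin R$ there is one copy, and it is supported in $\Omega$. For $t\ge s$ it is $\varphi(t)$ itself.*

*(b) If $\varphi$ is Lipschitz with compact support in $\hat{\mathcal T}$ and $\Box\varphi\in L^2$, then $\mathcal F\varphi\in Z$, $(\mathcal F\varphi)_t=\mathcal F\varphi_t$ and $\Box\mathcal F\varphi=\mathcal F\Box\varphi$.*

We say that such a tube has *run-up* $\tau_0$.

**PROOF.** Take a ray $\gamma$ ending at $x^\circ$ with length in $]\tau_0,t^\circ[$. Parametrize it on $[s_0,t^\circ]$ and prolong it slightly, to a time $s'$. Choose $s<t^\circ$ after the last reflection, with $s-s_0>\tau_0$. Let $\omega=\gamma'(s)$, and centre $G$ at $\gamma(s)$.

Let $r_1<\dots<r_q$ be the reflection times and $P_i$ the corresponding mirror symmetries. Put $r_0=s_0$, $r_{q+1}=s'$, $A_q=\mathrm{Id}$ and $A_{i-1}=P_iA_i$. Then $\gamma(t)=A_i(\gamma(s)+(t-s)\omega)$ on $[r_i,r_{i+1}]$. Define $R=\bigcup_{i=1}^q[r_i-\alpha,r_i+\alpha]$ and

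$$\mathcal F\varphi(t,x)=\sum_{i=0}^q(-1)^{q-i}\,\mathbf 1_{]r_i-\alpha,\,r_{i+1}+\alpha[}(t)\,\varphi(t,A_i^{-1}x).$$

Choose first $\alpha$, and then the radius of $G$, small. Then (a) holds. Near the times $r_i\pm\alpha$, $1\le i\le q$, the copy being switched on or off is supported outside $\overline\Omega$, so the indicators contribute no derivatives. For $|t-r_i|\le\alpha$, the two copies lie in the neighbourhood where $\Omega$ is a half-space, and their sum is odd under $P_i$. Hence $\mathcal F\varphi$ vanishes on $\Gamma$. Uniqueness of weak solutions of the linear wave equation gives (b). ∎

## 3. AN APPROXIMATING PROCESS

Let $u^*$ minimize $J$ on the ball $\|u-u^*\|\le\varrho$. We leave $\beta$ unchanged and relax the requirement that its argument be $y_t$. Consider the closed set

$$\mathcal C=\{\zeta=(u,v,\xi)\in L^2(Q)^3;\ \|u-u^*\|\le\varrho,\ \xi\in\beta(v)\text{ a.e.}\}.$$

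For $\zeta\in\mathcal C$, let $y$ solve $\Box y=u+f-\xi$ with the initial and boundary data of (1.1), and set

$$J_\varepsilon(\zeta)=\tfrac12\|y-y_d\|^2-(g,y_t)+\tfrac\nu2\|u\|^2+\tfrac1{2\varepsilon}\|y_t-v\|^2.$$

The point $\zeta^*=(u^*,y_t^*,\xi^*)$ satisfies $J_\varepsilon(\zeta^*)=J(u^*)$.

**LEMMA 3.1.** *There is $C_0$ such that $\inf_{\mathcal C}J_\varepsilon>J(u^*)-C_0\varepsilon^{1/4}$ for $0<\varepsilon\le1$.*

**PROOF.** The energy of $y$ is bounded on $\mathcal C$. Thus $J_\varepsilon(\zeta)\le J(u^*)$ implies $\|y_t-v\|\le C\varepsilon^{1/2}$. Let $\tilde y,\tilde\xi$ solve (1.1) with the same $u$. Monotonicity gives $(\tilde\xi-\xi)(v-\tilde y_t)\le0$, so the energy of $y-\tilde y$ at time $t$ is

$$\int_0^t\!\!\int_\Omega(\tilde\xi-\xi)(y_t-\tilde y_t)\le2M\int_Q|y_t-v|\le C\varepsilon^{1/2}.$$

Hence $J_\varepsilon(\zeta)\ge J(u)-C\varepsilon^{1/4}\ge J(u^*)-C\varepsilon^{1/4}$. ∎

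We use the Borwein–Preiss principle [3] in the form of [6, Ch. 1, Theorem 4.2]. Let $\Phi$ be a lower semicontinuous function from a Hilbert space to $]-\infty,+\infty]$, bounded below, and let $\Phi(\zeta^*)<\inf\Phi+\eta^3$. Then there is $\bar\zeta$ with $\|\bar\zeta-\zeta^*\|<\eta$ such that $\Phi+\eta\|\cdot-\bar\zeta\|^2$ attains its minimum at a point within distance $\eta$ of $\bar\zeta$.

Apply this to $J_\varepsilon$, extended by $+\infty$ outside $\mathcal C$, with $\eta^3=C_0\varepsilon^{1/4}$. Denote the minimum point by $\zeta_\varepsilon=(u_\varepsilon,v_\varepsilon,\xi_\varepsilon)$ and its state by $y_\varepsilon$. Then $\|\zeta_\varepsilon-\zeta^*\|<2\eta$, and we take $\varepsilon$ so small that $2\eta<\varrho/2$.

**LEMMA 3.2.** *There are $p_\varepsilon,h_\varepsilon\in L^2(Q)$ such that*

$$(h_\varepsilon,e)-(p_\varepsilon,k)\le\big(\tfrac\nu2+\eta\big)\|\Box z+k\|^2+\eta\big(\|e\|^2+\|k\|^2\big)+\tfrac12\|z\|^2+\tfrac1{2\varepsilon}\|z_t-e\|^2\tag{3.1}$$

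*for all $z\in Z$ and $e,k\in L^2(Q)$ satisfying*

$$\xi_\varepsilon+k\in\beta(v_\varepsilon+e)\ \text{ a.e.},\qquad\|\Box z+k\|\le\varrho/2.\tag{3.2}$$

*As $\varepsilon\to0$, we have $v_\varepsilon\to y_t^*$, $\xi_\varepsilon\to\xi^*$ and $p_\varepsilon\to\nu u^*$ strongly in $L^2(Q)$, and $h_\varepsilon\to h$ in $\mathcal D'(Q)$.*

**PROOF.** The point $\zeta_\varepsilon+(\Box z+k,e,k)$ belongs to $\mathcal C$ and has state $y_\varepsilon+z$. Put

$$(\alpha_1,\alpha_2,\alpha_3)=2\eta(\zeta_\varepsilon-\bar\zeta),\qquad\tilde p=\nu u_\varepsilon+\alpha_1,\qquad\tilde h=(\partial_ty_\varepsilon-v_\varepsilon)/\varepsilon.$$

The increment of $J_\varepsilon+\eta\|\cdot-\bar\zeta\|^2$ is nonnegative. Its quadratic part is the right side of (3.1), and its linear part is

$$\big[(y_\varepsilon-y_d,z)+(\tilde h-g,z_t)+(\tilde p,\Box z)\big]+(\tilde p+\alpha_3,k)-(\tilde h-\alpha_2,e).$$

Taking $e=k=0$ shows that the bracket vanishes on $Z$. This gives (3.1) with $p_\varepsilon=\tilde p+\alpha_3$ and $h_\varepsilon=\tilde h-\alpha_2$.

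The strong convergences follow from $\eta\to0$. For $\psi\in C_c^\infty(Q)$, insert $z=\int_0^t\psi$ in the bracket. We obtain

$$(h_\varepsilon,\psi)\to(g,\psi)-(y^*-y_d,z)-(m_t,\Box z).$$

Integration by parts in $t$ shows that this limit is $\langle h,\psi\rangle$. ∎

## 4. NECESSARY CONDITIONS IN DIMENSION $N\ge2$

The variations below have a mechanical meaning. A wave concentrated on a very small set is almost unaffected by bounded friction. Energy $\mathcal E$ can therefore be stored in it during a time $\tau_0$ at the frictionless price $2\nu\mathcal E/\tau_0$. Lemma 2.1 lets the wave spread out at chosen times, when its energy is converted into slip.

Throughout this section $N\ge2$. Fix a tube $\mathcal T$ with run-up $\tau_0$. An *amplitude* is a function $a\in L^\infty(\mathcal T)$ with $Da\in L^\infty(\mathcal T)$ and $a=0$ at $t=s'$.

**LEMMA 4.1.** *Let $a$ be an amplitude and $E\subset\mathcal T$ a measurable set. Let $d$ be measurable, zero outside $E$, with $\xi_\varepsilon+d\in\beta(v_\varepsilon+a)$ a.e. $E$. Then*

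$$\int_E(h_\varepsilon a-p_\varepsilon d)\le\big(\tfrac\nu2+\eta\big)\Big[\int_{\mathcal T}(2Da+d)^2+\frac4{\tau_0}\int_Ga(s,x)^2dx\Big]+\eta\Big[4T|G|\,\|a\|_\infty^2+\int_Ed^2\Big].\tag{4.1}$$

**PROOF.** *Step 1. Reduction.* Label the points of the tube by the time $t$ and the base point $x'\in G$. Write $d=\mathbf 1_E\bar d$, where $\bar d=\beta^+(v_\varepsilon+a)-\xi_\varepsilon$ outside $E$. For fixed $a$ and $\bar d$, both sides of (4.1) depend continuously on $\mathbf 1_E\in L^1$.

We may therefore assume that $E$ is a union of products $F\times G'$, where $G'$ runs through a finite measurable partition of $G$ and each $F\subset\,]s,s'[$ is compact and nonempty. By additivity it suffices to treat one product. So we multiply $a$ and $d$ by $\mathbf 1_{G'}$, take $E=F\times G'$, and prove (4.1) with $G'$ in place of $G$.

Extend $a$ to $\hat{\mathcal T}$ as follows. On the line with base point $x'$, its value at time $t<s$ is

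$$a(s,x')\,\frac{\big|\,]s_0,t[\,\setminus R\big|}{s-s_0-|R|}.$$

Then $a$ vanishes at $t=s_0$, $Da=0$ for $t\in R$, and

$$\int_{t<s}(2Da)^2\le\frac4{\tau_0}\int_{G'}a(s,x)^2dx.\tag{4.2}$$

Fix $0<\delta<\min\{1,s\}$, $0<\theta<1$ and $n\ge1$, and apply Lemma 2.1. Put

$$I=[0,T]\setminus(F\cup H),\qquad\Lambda=2T+1,\qquad\kappa=Lw/\Lambda.$$

Note that $\kappa$ does not depend on $n$, and that $|I|\to0$ as $\delta\to0$. Constants $C$ may depend on $\varepsilon$, on the tube and on bounds for $a$ and $Da$. They do not depend on $\delta,\theta,n,G'$, or on the parameter $\sigma$ introduced next.

*Step 2. A random wave.* Choose coordinates in which $\omega=(1,0,\dots,0)$. Let $b_j$ be the slope of $X_j$, and for $0<\sigma<1$ put

$$\omega_j=\big(\sqrt{1-\sigma^2b_j^2},\ \sigma b_j,\ 0,\dots,0\big).$$

This is where $N\ge2$ is used. Let $c$ be the $\Lambda$-periodic indicator of $[0,w[$. Let $\phi$ be the $1$-periodic function equal to $\mathbf 1_{[0,\theta[}-\theta$ on $[0,1[$. Take independent uniform random variables $Y\in[0,\Lambda[$ and $\vartheta_1,\dots,\vartheta_L\in[0,1[$. Define

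$$c_j=c\Big(\frac{x_2}\sigma+Y-X_j(t)\Big),\qquad\psi_j=\frac{t-\omega_j\cdot x}{\sigma^3}+\vartheta_j,\qquad W=\sum_jc_j\,\phi(\psi_j).$$

At every point $(t,x)$, independence gives

$$\mathbb EW=0,\qquad\mathbb EW^2=\theta(1-\theta)\kappa,\qquad\mathbb P(W\ne0)\le|K(t)|/\Lambda.\tag{4.3}$$

For $t\in F$ the intervals of Lemma 2.1 are disjoint modulo $\Lambda$, so $\chi=\sum_jc_j$ takes only the values $0$ and $1$. Thus, for a random set $S$,

$$W=\mathbf 1_S-\theta\chi,\qquad\mathbb E\chi=\kappa,\qquad\mathbb E\mathbf 1_S=\theta\kappa\qquad(t\in F).\tag{4.4}$$

*Step 3. The variation $z$.* Since $a$ vanishes at both ends of $\hat{\mathcal T}$, there is $\tilde a\in C_c^\infty(\hat{\mathcal T})$ with $\|\tilde a-a\|+\|D\tilde a-Da\|$ as small as we wish. Approximate $c$ in $L^2(0,\Lambda)$ by a smooth periodic function $\tilde c$ with $0\le\tilde c\le1$, and define $\tilde c_j$ and $\tilde W$ accordingly. Then, for every $\sigma$,

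$$|\tilde W|\le L,\qquad\mathbb E(\tilde W-W)^2\le L\|\tilde c-c\|_{L^2(0,\Lambda)}^2.$$

Let $\Phi$ be a periodic primitive of $\phi$, and set

$$\hat z=\sigma^3\,\tilde a\sum_j\tilde c_j\,\Phi(\psi_j),\qquad z=\mathcal F\hat z.$$

Each $\Phi(\psi_j)$ is a Lipschitz solution of the free wave equation. Therefore

$$\Box\hat z=\sum_j\Big[2\phi(\psi_j)\,(\partial_t+\omega_j\cdot\nabla)(\tilde a\tilde c_j)+\sigma^3\Phi(\psi_j)\,\Box(\tilde a\tilde c_j)\Big].$$

Now $(\partial_t+\omega_j\cdot\nabla)\tilde c_j=0$, $\omega_j-\omega=O(\sigma)$ and $\Box(\tilde a\tilde c_j)=O(\sigma^{-2})$. Hence, uniformly in $(t,x)$ and in the random variables,

$$\hat z=O(\sigma^3),\qquad\hat z_t=\tilde a\tilde W+O(\sigma^3),\qquad\Box\hat z=2\tilde WD\tilde a+O(\sigma).$$

By Lemma 2.2, $z\in Z$. Choosing $\tilde a$, $\tilde c$ and then $\sigma$, we can make

$$\mathbb E\big(\|z\|^2+\|z_t-\mathcal F(aW)\|^2+\|\Box z-2\mathcal F(WDa)\|^2\big)\tag{4.5}$$

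arbitrarily small, while $\|\Box z\|\le CL|G'|^{1/2}+\varrho/4$ for all values of the random variables.

*Step 4. The variations $e$ and $k$.* We define them according to the time:

- For $t\in F$, put $(e,k)=(a,d)\mathbf 1_S$.
- For $t\in I$, put $e=k=0$.
- For $t\in H$, put $e=\mathcal F(aW)$. Put $k=\beta^+(v_\varepsilon+e)-\xi_\varepsilon$ where $e\ne0$, and $k=0$ elsewhere.

The inclusion in (3.2) holds. Moreover $|k|\le2M$, and $k$ vanishes outside the folded image $Q'$ of the part of $\hat{\mathcal T}$ over $G'$, where $|Q'|\le2T|G'|$. By (4.3) and (2.1),

$$\mathbb E\int_{t\in H}k^2\le C|G'|/n.\tag{4.6}$$

Put

$$r=\theta\kappa(\theta+|I|)\,|G'|+n^{-1/2}\Big(|G'|+\int_{Q'}p_\varepsilon^2\Big).$$

We claim that, for every $\sigma$,

$$\begin{aligned}
\mathbb E\big[(h_\varepsilon,e)-(p_\varepsilon,k)\big]&\ge\theta\kappa\int_E(h_\varepsilon a-p_\varepsilon d)-Cr,\\
\mathbb E\|2\mathcal F(WDa)+k\|^2&\le\theta\kappa\int_{\hat{\mathcal T}}(2Da+d)^2+Cr,\\
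\mathbb E\big(\|e\|^2+\|k\|^2\big)&\le\theta\kappa\Big(4T|G'|\,\|a\|_\infty^2+\int_Ed^2\Big)+Cr,\\
\mathbb E\|\mathcal F(aW)-e\|^2&\le Cr.
\end{aligned}\tag{4.7}$$

For the times $t\in F$, use (4.4) together with

$$2WDa+k=(2Da+d)\mathbf 1_S-2\theta\chi Da,\qquad aW-e=-\theta\chi a.$$

For $t\notin F$, use (4.3), Lemma 2.2(a) and the fact that $Da=0$ for $t\in R$. They give

$$\mathbb E|\mathcal F(WDa)(t)|_2^2\le\theta\kappa\int(Da)^2dx,\qquad\mathbb E|\mathcal F(aW)(t)|_2^2\le4\theta\kappa\int a^2dx.$$

For $t\in H$ we also have $\mathbb Ee=0$. All terms containing $k$ at these times are at most $Cr$, by (4.6) and the Cauchy–Schwarz inequality. This proves (4.7).

*Step 5. Conclusion.* Suppose first that $|G'|$ is small enough, depending on $L$. Then $\|\Box z+k\|\le\varrho/2$ for all values of the random variables. Take expectations in (3.1), use (4.7), let (4.5) tend to zero, and divide by $\theta\kappa$. In view of (4.2), this gives (4.1) over $G'$ with the additional error $Cr/(\theta\kappa)$.

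For general $G'$, cut it into finitely many such small pieces and add the inequalities. The sets $Q'$ belonging to disjoint pieces cover each point at most twice. So the total error is at most

$$C\Big(\theta+|I|+\frac{1+\|p_\varepsilon\|^2}{\theta\kappa\sqrt n}\Big).$$

Let $n\to\infty$, then $\theta\to0$, then $\delta\to0$. ∎

We now pass to the limit in $\varepsilon$. For $\lambda>0$, apply (4.1) to the sets $E\cap\{\pm h_\varepsilon>0\}$, with $a=\pm\lambda(s'-t)$ and $d=\beta^+(v_\varepsilon+a)-\xi_\varepsilon$ on them. Since $|d|\le2M$ and $p_\varepsilon$ is bounded in $L^2(Q)$,

$$\lambda\int_E(s'-t)|h_\varepsilon|\le C\big(\lambda^2+|E|^{1/2}\big),$$

where $C$ is now independent of $\varepsilon$. Choose $\lambda=|E|^{1/4}$. By Lemma 2.2, a compact set $Q_0\subset Q$ is covered by finitely many tubes, each shortened so that $s'-t$ is bounded below. Hence

$$\int_E|h_\varepsilon|\le C(Q_0)\,|E|^{1/4}\qquad\text{for all measurable }E\subset Q_0.\tag{4.8}$$

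By the Dunford–Pettis theorem and Lemma 3.2, $h$ is a function and $h_\varepsilon\to h$ weakly in $L^1(Q_0)$. The bound (4.8) passes to $h$. Applied to level sets, it gives $|Q_0\cap\{|h|>\lambda\}|\le C\lambda^{-4/3}$.

Suppose next that $y_t^*+a$ avoids the jump points of $\beta$ a.e. on $E$. Along a subsequence, $\beta^+(v_\varepsilon+a)-\xi_\varepsilon$ then converges boundedly a.e. on $E$ to $\beta(y_t^*+a)-\xi^*$. So we can pass to the limit in (4.1). We have proved:

**THEOREM 4.2.** *Let $N\ge2$, let $\beta$ be bounded, and let $u^*$ be a local minimizer of (1.1), (1.2). Then $h\in L^p_{\rm loc}(Q)$ for $1\le p<4/3$. Moreover, let $\mathcal T$ be a tube with run-up $\tau_0$, $a$ an amplitude, and $E\subset\mathcal T$ a measurable set on which $\beta(y_t^*+a)$ is a.e. a single point. Then, with $d=\mathbf 1_E(\beta(y_t^*+a)-\xi^*)$,*

$$\int_E(ha-\nu u^*d)\le\frac\nu2\int_{\mathcal T}(2Da+d)^2+\frac{2\nu}{\tau_0}\int_Ga(s,x)^2dx.\tag{4.9}$$

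The pointwise bound comes from amplitudes which make the first term on the right vanish.

**THEOREM 4.3.** *Under the hypotheses of Theorem 4.2,*

$$u^*=0\qquad\text{and}\qquad\xi^*+\frac\tau{2\nu}\,h\in\beta(y_t^*)\qquad\text{a.e. }\Sigma.$$

*In particular $|h|\le4M\nu/\tau$ a.e. $\Sigma$, whatever $y_d,g,f,y_0,v_0$ may be.*

**PROOF.** Consider the set where $\xi^*$ is at distance at least $\mu>0$ from both ends of $\beta(y_t^*)$. On it we may add the same function, bounded by $\mu$, to $u^*$ and $\xi^*$ without changing $y^*$. Minimality gives $u^*=0$ there, and hence on $\Sigma$.

Fix a tube with run-up $\tau_0$. Suppose that $\xi^*+\tau_0h/(2\nu)>\beta^+(y_t^*)$ on a subset of $\Sigma\cap\mathcal T$ of positive measure. Since $\beta$ has countably many jumps, there are a jump point $r_0$, a number $\mu>0$ and a set $E_0\subset\Sigma\cap\mathcal T$ of positive measure on which

$$y_t^*=r_0,\qquad d_0:=\beta^+(r_0)-\xi^*\ge\mu,\qquad\frac{\tau_0}{2\nu}h\ge d_0+2\mu.$$

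Choose $\lambda>0$ so small that $\beta^+(r_0+\lambda)\le\beta^+(r_0)+\mu$. Let $G'$ be the set of base points whose lines spend a time greater than $2\lambda/\mu$ in $E_0$. Decreasing $\lambda$, we may assume $|G'|>0$.

Along each of these lines solve

$$2Da+d=0,\qquad d\in\mathbf 1_{E_0}\big(\beta(r_0+a)-\xi^*\big),\qquad a|_{t=s}=\lambda.$$

This scalar monotone inclusion has a unique Lipschitz solution. It is the limit of the solutions obtained from the Yosida approximations of $\beta$, so it is measurable in the base point.

As long as $a>0$, we have $\mu\le d\le d_0+\mu$ on $E_0$. Hence $a$ reaches zero before $s'$. Put $a=0$ afterwards and on all other lines, and let $E=E_0\cap\{a>0\}$. Then $a$ is an amplitude and $|E|>0$.

The derivative of a Lipschitz function vanishes a.e. on each of its level sets, while $Da\le-\mu/2$ on $E$. So $r_0+a$ avoids the jump points a.e. on $E$, and (4.9) applies. It gives

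$$\frac{\tau_0}{2\nu}\int_Eha\le\lambda^2|G'|=-\int_{\mathcal T}D(a^2)=\int_Ead.$$

This is impossible, because $\tau_0h/(2\nu)\ge d+\mu$ and $a>0$ on $E$.

Negative amplitudes give the lower bound in the same way. Thus $\xi^*+\tau_0h/(2\nu)\in\beta(y_t^*)$ a.e. on $\Sigma\cap\mathcal T$. For each rational $\tau_0>0$, countably many tubes with run-up $\tau_0$ cover $\{\tau>\tau_0\}$. Letting $\tau_0$ increase to $\tau(t,x)$ finishes the proof. ∎

**EXAMPLE 1.** Let $\beta=\operatorname{sign}$. On $\{y_t^*\ge0,\ \xi^*=1\}$ the amplitude $a=\lambda(s'-t)$ gives $d=0$. Letting $\lambda\downarrow0$ in (4.9), we get $h\le0$ there. Where $y_t^*>\mu>0$, small negative $\lambda$ are also allowed, so $h=0$. By symmetry and Theorem 4.3, almost everywhere,

$$\begin{aligned}
&h=0&&\text{where }y_t^*\ne0,\\
&\xi^*h\le0&&\text{where }y_t^*=0,\ |\xi^*|=1,\\
&u^*=0,\quad\big|\xi^*+\tfrac\tau{2\nu}h\big|\le1&&\text{where }|\xi^*|<1.
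\end{aligned}$$

Since $h$ is a function, it carries no mass on surfaces where the velocity changes sign.

**REMARK.** As in [15], the existence of a minimizer is a hypothesis. For $g=0$ it holds for a dense set of loads $f\in L^2(Q)$. Indeed, in the variable $u+f$ the problem is a quadratic inf-convolution of a nonnegative continuous function, evaluated at $f$. Such an infimum is attained on a dense set [6, Ch. 1, Theorems 3.1 and 5.1].

## 5. SHARPNESS AND THE VIBRATING STRING

In this section $y_0=v_0=0$. If $f\in\beta(0)$ a.e., the control $u^*=0$ gives $y^*=0$, $\xi^*=f$ and $h=g+\int_t^Ty_d\,ds$. For every control $u$ we then have

$$J(u)-J(0)=\tfrac12\|y\|^2-(h,y_t)+\tfrac\nu2\|u\|^2.\tag{5.1}$$

**THEOREM 5.1.** *Let $N\ge1$, and let $h=g+\int_t^Ty_d\,ds$ be bounded. Suppose that $f$ and $f+th/(2\nu)$ take their values in a compact subset of the interior of $\beta(0)$. Then $u^*=0$ is a strict local minimizer.*

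**PROOF.** Choose $\delta>0$ and $0<\nu'<\nu$ such that $f+(t+\delta)h/(2\nu')\in\beta(0)$, and put $\pi(t)=1/(t+\delta)$. By monotonicity, for some $\mu>0$,

$$(\xi-f)y_t\ge\mu|y_t|,\qquad hy_t\le2\nu'\pi\,(\xi-f)y_t.\tag{5.2}$$

The energy identity reads $\mathcal E'+\int_\Omega(\xi-f)y_t=\int_\Omega uy_t$. It gives

$$\sup_t\mathcal E+\int_Q|y_t|\le C\|u\|^2.\tag{5.3}$$

Multiply the same identity by $\pi$ and integrate, using $\pi'=-\pi^2$:

$$\int_Q\pi(\xi-f)y_t\le(u,\pi y_t)-\int_0^T\pi^2\mathcal E\le\tfrac14\|u\|^2+\tfrac12\int_Q\pi^2\big(y_t^2-|\nabla y|^2\big).\tag{5.4}$$

We show that the last integral is at most $o(\|u\|^2)$ as $\|u\|\to0$. By (5.3), $|\nabla y(t)|_2\le C\|u\|$ and $|y(t)|_1\le C\|u\|^2$. Since $H_0^1(\Omega)\subset L^2(\Omega)$ is compact, it follows that $\sup_t|y(t)|_2=o(\|u\|)$.

Divide $[0,T]$ into $n$ equal intervals. On one of them, $I$, let $\bar y$ be the time average of $y$, and multiply (1.1) by $y-\bar y$:

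$$\int_{I\times\Omega}\big(y_t^2-|\nabla y|^2+|\nabla\bar y|^2\big)=\Big[\int_\Omega y_t(y-\bar y)\Big]_{\partial I}+\int_{I\times\Omega}(\xi-f-u)(y-\bar y).$$

The right side is at most $o(\|u\|^2)+2M|I|\int_{I\times\Omega}|y_t|$. Multiply by $\min_I\pi^2$ and sum over the intervals. Replacing these weights by $\pi^2$ costs at most $C\|u\|^2/n$. With (5.3) we obtain

$$\int_Q\pi^2\big(y_t^2-|\nabla y|^2\big)\le\big(C/n+o(1)\big)\|u\|^2.$$

Since $n$ is arbitrary, the assertion follows.

Now (5.2) and (5.4) give

$$(h,y_t)\le\big(\nu'/2+o(1)\big)\|u\|^2,\tag{5.5}$$

and (5.1) concludes the proof. ∎

**THEOREM 5.2.** *Let $N\ge2$ and $\tau=t$ a.e. Let $\beta$ be bounded with $\beta(0)=[-1,1]$, and let $f=0$.*

*(a) Let $g=0$ and $y_d\in L^\infty(Q)$, and put $\nu_c=\frac12\big\|t\int_t^Ty_d\,ds\big\|_\infty$. The zero control is a strict local minimizer if $\nu>\nu_c$, and is not a local minimizer if $\nu<\nu_c$.*

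*(b) For every $g\in L^\infty(Q)$,*

$$\limsup_{\|u\|\to0}\frac{(g,y_t)}{\|u\|^2}=\frac14\|tg\|_\infty.$$

**PROOF.** For the zero control $\Sigma=Q$ and $\xi^*=0$. So (a) follows from Theorems 4.3 and 5.1.

For (b), take $y_d=0$, so that $h=g$, and call the upper limit $A$. It is nonnegative, since $y=0$ when $|u|\le1$. Applying (5.5) with any $\nu>\frac12\|tg\|_\infty$ gives $A\le\frac14\|tg\|_\infty$. Conversely, if $\nu>2A$, then (5.1) shows that zero is a local minimizer. Theorem 4.3 then gives $\|tg\|_\infty\le2\nu$. ∎

Thus the constant in (1.4) cannot be improved when $\tau=t$. For curved boundaries and large $T$, we do not know whether $\tau$ can always be replaced by $t$.

**EXAMPLE 2.** Let $\Omega=]0,1[$, $\beta=\operatorname{sign}$ and $g=0$. If $f=0$ for $t<t_1$, then

$$|y_t(t_1)|_1\le\frac14\int_0^{t_1}|u|_2^2\,dt.\tag{5.6}$$

This is an estimate of the kind used by Haraux [11]. To prove it, extend $y,u,\xi$ oddly and $2$-periodically in $x$. The functions $\rho_\pm=y_t\pm y_x$ satisfy $(\partial_t\mp\partial_x)\rho_\pm=u-\xi$. Put $\varsigma=\operatorname{sgn}\rho_++\operatorname{sgn}\rho_-$, with $\operatorname{sgn}0=0$. Then $\varsigma y_t\ge0$, and $\varsigma=0$ where $y_t=0$, so $\varsigma\xi=|\varsigma|$. Integrating over a period,

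$$\frac d{dt}\int\big(|\rho_+|+|\rho_-|\big)\le\int|\varsigma|\,(|u|-1)\le\frac12\int u^2.$$

Since $2|y_t|\le|\rho_+|+|\rho_-|$, (5.6) follows.

*The bound fails.* Take $f=0$ and $y_d=-h'(t)$, where $h\in C_c^\infty(]0,T[)$ and $\int_0^T|h|\le2\nu$. By (5.1) and (5.6), zero is a global minimizer. Its multiplier is $h$, and $\max t|h|$ can be arbitrarily large.

*Integrability fails.* Fix $t_1\in\,]0,T[$ and let $\mathbf 1_+$ be the indicator of $\{t>t_1\}$. Take $\varphi\in C_c^\infty(Q)$ with $0\le\varphi\le2$, $\varphi_t(t_1,\cdot)=0$ and $\varphi(t_1,\cdot)\not\equiv0$. Put

$$f=(1+\varphi)\mathbf 1_+,\qquad y_d=-\nu\mathbf 1_+\Box\varphi,\qquad u^*=-\varphi\mathbf 1_+.$$

Then $y^*=0$ and $\xi^*=\mathbf 1_+$. Integration by parts gives, for $z\in Z$,

$$-(y_d,z)+\nu(u^*,\Box z)=\nu\int_0^1\varphi(t_1,x)\,z_t(t_1,x)\,dx.\tag{5.7}$$

For any control $u$ we have $u-u^*=\Box y+\xi-\xi^*$ and $u^*(\xi-\xi^*)\ge0$. Since $u^*=0$ for $t<t_1$, (5.7) and (5.6) yield

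$$J(u)-J(u^*)\ge\tfrac\nu2\|u-u^*\|^2-2\nu|y_t(t_1)|_1\ge0.$$

So $u^*$ is a global minimizer. By (5.7), its multiplier is the singular measure $h=-\nu\varphi\,\delta_{t=t_1}$.

**REMARK.** The bound (1.4) also disappears, in every dimension, under the smoothing hypothesis of [15]. Let the force be $Bu$, with $B:U\to H_0^1(\Omega)$ bounded and $U$ a Hilbert space, and let $\|u\|$ now denote the norm of $L^2(0,T;U)$. Take $\beta=\operatorname{sign}$ and $f=0$.

Estimate (5.3) still holds and gives $\int_0^T|y_t|_1^2\,dt\le C\|u\|^3$. By compactness, $|v|_{H^{-1}}\le\alpha|v|_2+C_\alpha|v|_1$ for every $\alpha>0$. Hence

$$\int_Q|y_t|\le(Bu,y_t)\le C\|u\|\,\|y_t\|_{L^2(0,T;H^{-1})}=o(\|u\|^2).$$

By (5.1), zero is then a strict local minimizer for every bounded $h$.

## REFERENCES

1. V. Barbu – "Nonlinear Semigroups and Differential Equations in Banach Spaces", Noordhoff, 1976.
2. V. Barbu – "Necessary conditions for distributed control problems governed by parabolic variational inequalities", SIAM J. Control Optim. 19 (1981).
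3. J.M. Borwein, D. Preiss – "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions", Trans. Amer. Math. Soc. 303 (1987).
4. M. Brokate, C. Christof – "Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality", arXiv:2205.01196.
5. C. Christof, G. Wachsmuth – "On second-order optimality conditions for optimal control problems governed by the obstacle problem", arXiv:1906.09065.
6. F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, P.R. Wolenski – "Nonsmooth Analysis and Control Theory", Springer, 1998.
7. I.P. Cornfeld, S.V. Fomin, Ya.G. Sinai – "Ergodic Theory", Springer, 1982.
8. J.C. De los Reyes, C. Meyer – "Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the 2nd kind", arXiv:1404.4787.
9. K.J. Falconer – "Sets with prescribed projections and Nikodym sets", Proc. London Math. Soc. 53 (1986).
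10. C. Fefferman – "The multiplier problem for the ball", Ann. of Math. 94 (1971).
11. A. Haraux – "$L^p$ estimates of solutions to some nonlinear wave equations in one space dimension", Int. J. Math. Model. Numer. Optim. 1 (2009).
12. J.-L. Joly, G. Métivier, J. Rauch – "Focusing at a point and absorption of nonlinear oscillations", Trans. Amer. Math. Soc. 347 (1995).
13. U. Keich – "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$", Bull. London Math. Soc. 31 (1999).
14. F. Mignot – "Contrôle dans les inéquations variationelles elliptiques", J. Funct. Anal. 22 (1976).
15. D. Tiba – "Necessary conditions for distributed control problems with nonlinear state equation", Preprint Series in Mathematics no. 15, INCREST, Bucharest, 1981.
16. D. Tiba – "Optimal Control of Nonsmooth Distributed Parameter Systems", Lecture Notes in Math. 1459, Springer, 1990.
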